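# A One-Inequality Analysis of Adaptive (Non-)Convex Optimization: The Forward Regret of FTRL and Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joulani, György and Szepesvári (2017) derive many guarantees in online and stochastic optimization from one theorem, which bounds the forward regret of adaptive Follow-the-Regularized-Leader (FTRL) and adaptive Mirror Descent (MD). The regularizers may be non-convex, non-smooth and extended-valued, and each algorithm has its own proof. We prove both bounds by one short argument. It rests on a pointwise inequality: MD regularizes the current loss with its left-hand side, and FTRL with its right-hand side. Applying the inequality at two points gives a one-step recursion, from which the theorem follows. No three-point identity, additivity rule for Bregman divergences or convex duality is needed, and most of the original differentiability assumptions can be dropped.

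## 1. Introduction

Many first-order learning algorithms are instances of MD (Nemirovski and Yudin, 1983; Beck and Teboulle, 2003) or of FTRL, which includes dual averaging (Nesterov, 2009). The two families are usually analyzed with different tools. FTRL is treated by a "be-the-leader" argument (Kalai and Vempala, 2005; McMahan, 2017), and MD by the three-point identity of Chen and Teboulle (1993). Orabona (2019) gives a textbook account of both.

Theorem 3 of Joulani et al. (2017) is a particularly general result of this kind. Its regularizers need not be convex, non-negative or finite, so optimistic predictions, composite terms and implicit updates can all be absorbed into them. Its proof, however, takes four auxiliary lemmas and two separate summations. Common treatments of MD and FTRL exist (Ito and Fukuda, 2016; McMahan, 2017; Juditsky et al., 2023), but they are developed for convex regularizers. Our aim is one elementary proof of the whole theorem.

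### 1.1 Contributions

We follow a single quantity: the suboptimality $\Delta_t(x)$ of a point $x$ in the problem that the algorithm solves at time $t$. Lemma 3 shows that

$$\mathcal B_{r_{1:t}}(x,x_t)\;\le\;\Delta_{t-1}(x)+P_t(x),$$

where $r_{1:t}$ is the cumulative regularizer and $P_t$ is the proximal term of the regret bound. To choose its next point, MD minimizes the current loss plus the left-hand side, while FTRL minimizes the current loss plus the right-hand side. One recursion for $\Delta_t$ therefore covers both.

Sections 2 and 3 state the theorem, and Section 4 contains its complete proof. Section 5 gives two by-products. Section 6 compares the proof with earlier ones and credits the ideas it shares with them, in particular those of Ito and Fukuda (2016).

### 1.2 Notation and definitions

Let $\mathcal H$ be a real Hilbert space. For $f:\mathcal H\to[-\infty,+\infty]$, let $\operatorname{dom}(f)=\{x: f(x)<+\infty\}$. We call $f$ *proper* if its domain is non-empty and it never equals $-\infty$. Affine functions are real-valued. We write $c_{i:j}=\sum_{t=i}^j c_t$, with empty sums equal to zero.

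**Definition 1 (Bregman divergence).** If $f(y)$ is finite, let

$$f'(y;z):=\limsup_{\alpha\downarrow0}\frac{f(y+\alpha z)-f(y)}{\alpha},$$

$$\mathcal B_f(x,y):=\begin{cases}f(x)-f(y)-f'(y;x-y)&\text{if } f(x)\text{ is finite},\\ +\infty&\text{otherwise.}\end{cases}$$

Joulani et al. (2017) use a limit in place of the upper limit and assume that it exists. Definition 1 agrees with theirs whenever theirs applies. We use two immediate facts.

- **(F1)** If $a$ is affine, then $(f+a)'(y;x-y)=f'(y;x-y)+a(x)-a(y)$, because the difference quotients of $a$ are constant. Hence $\mathcal B_{f+a}=\mathcal B_f$.
- **(F2)** If $f\ge h$ on the segment from $y$ to $x$, and $f(y)=h(y)$ is finite, then $f'(y;x-y)\ge h'(y;x-y)$, because the difference quotients are ordered in the same way.

## 2. Problem setting: forward regret

Fix a convex set $\mathcal X\subset\mathcal H$. An algorithm starts at $x_1\in\mathcal X$. At each time $t=1,\dots,T$, it receives an arbitrary vector $g_t\in\mathcal H$ and moves to $x_{t+1}\in\mathcal X$. Its *forward regret* against $x^*\in\mathcal X$ is

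$$R_T^+(x^*):=\sum_{t=1}^T\langle g_t,x_{t+1}-x^*\rangle .$$

The usual linear regret equals $R_T^+(x^*)+\sum_t\langle g_t,x_t-x_{t+1}\rangle$. In applications, the last sum is offset by negative Bregman terms in the bound on $R_T^+$, so it is important to keep those terms.

## 3. The algorithms: Ada-FTRL and Ada-MD

We recall the two algorithms of Joulani et al. (2017). Both start from

$$x_1\in\operatorname*{argmin}_{x\in\mathcal X}\ q_0(x).\tag{1}$$

Regularizers with index $t$ may depend on everything observed so far, including $x_t$ and $g_t$. Ties are broken arbitrarily.

### 3.1 Ada-FTRL: adaptive Follow-the-Regularized-Leader

Given regularizers $q_0,\dots,q_T$ and $p_1,\dots,p_T$, Ada-FTRL chooses

$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ \langle g_{1:t},x\rangle+p_{1:t}(x)+q_{0:t}(x).\tag{2}$$

For this algorithm, set $r_t:=p_t+q_{t-1}$.

**Assumption 1 (Ada-FTRL).** All $p_t$ and $q_t$ are proper, and the minima in (1) and (2) are attained and finite. For $t=1,\dots,T$, we have $p_t(x_t)=\inf_{\mathcal X}p_t<+\infty$.

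### 3.2 Ada-MD: adaptive Mirror Descent

Given regularizers $q_0,\dots,q_T$ and $r_1,\dots,r_T$ with $\operatorname{dom}(r_1)\supset\dots\supset\operatorname{dom}(r_T)$, Ada-MD chooses

$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ \langle g_t,x\rangle+q_t(x)+\mathcal B_{r_{1:t}}(x,x_t).\tag{3}$$

For this algorithm, set $p_t:=r_t-q_{t-1}$, where $(+\infty)-(+\infty):=+\infty$.

**Assumption 2 (Ada-MD).** All $q_t$ and $r_t$ are proper, and the minima in (1) and (3) are attained and finite. For $t=1,\dots,T$, we have $x_t\in\operatorname{dom}(r_{1:t})$, and there is $v_t\in\mathcal H$ such that

$$r_{1:t}'(x_t;x-x_t)=\langle v_t,x-x_t\rangle\qquad\text{for all }x\in\operatorname{dom}(r_{1:t}).\tag{4}$$

Here $p_t=-\infty$ exactly where $r_t$ is finite and $q_{t-1}$ is not. At all other points, $r_t=p_t+q_{t-1}$, as for Ada-FTRL.

### 3.3 Analysis of Ada-FTRL and Ada-MD

The two bounds differ only in the term

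$$P_t(x):=\begin{cases}p_t(x)-p_t(x_t)&\text{for Ada-FTRL},\\ \mathcal B_{p_t}(x,x_t)&\text{for Ada-MD}.\end{cases}$$

**Theorem 2 (Forward regret; Joulani et al., 2017, Theorem 3).** *For Ada-FTRL under Assumption 1, and for Ada-MD under Assumption 2, every $x^*\in\mathcal X$ satisfies*

$$R_T^+(x^*)\le\sum_{t=0}^T\big(q_t(x^*)-q_t(x_{t+1})\big)+\sum_{t=1}^TP_t(x^*)-\sum_{t=1}^T\mathcal B_{r_{1:t}}(x_{t+1},x_t).\tag{5}$$

**Remark 1.** Each term of (5) is defined. Since the minima are finite, so are $q_t(x_{t+1})$ and $r_{1:t}(x_{t+1})$. Together with the assumptions, this makes $p_t(x_t)$ and $r_{1:t}(x_t)$ finite for both algorithms. The proof will show that no summand of the right-hand side is $-\infty$.

**Remark 2.** Theorem 2 contains the original statement, whose assumptions imply ours. (For Ada-MD, their conditions on $q_0$ force it to be proper.) The original also assumes directional differentiability of $r_{1:t}$ and, for Ada-MD, of $q_t$ and $r_{1:t}+q_t$.

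Under those extra conditions, every upper limit in (5) is a limit. The only case to check is $\mathcal B_{p_t}(x^*,x_t)$ with $p_t(x^*)$ finite. There, $p_t=r_{1:t}-(r_{1:t-1}+q_{t-1})$, both terms have a derivative at $x_t$ in the direction $x^*-x_t$, and the first derivative is finite by (4).

## 4. Proof of Theorem 2

For $t=0,\dots,T$, let the *gap* $\Delta_t$ be the objective that defines $x_{t+1}$, minus its minimum over $\mathcal X$. For both algorithms,

$$\Delta_t\ge0\ \text{ on }\mathcal X,\qquad \Delta_t(x_{t+1})=0,\qquad \Delta_t=r_{1:t}+q_t+a_t\ \text{ for some affine }a_t.\tag{6}$$

The last property is read off from (1)–(4).

**Lemma 3 (Gap inequality).** *For $t=1,\dots,T$ and $x\in\mathcal X$, we have $P_t(x)>-\infty$ and*

$$\mathcal B_{r_{1:t}}(x,x_t)\le\Delta_{t-1}(x)+P_t(x).\tag{7}$$

**Proof.** Let $F:=r_{1:t}+a_{t-1}$. By (6), $F=\Delta_{t-1}+p_t$ wherever $p_t>-\infty$. Thus $F\ge p_t$ on the convex set $\mathcal X$, with equality at $x_t$, and (F2) gives

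$$F'(x_t;x-x_t)\ge p_t'(x_t;x-x_t).\tag{8}$$

We first dispose of infinite values. If $p_t(x)$ is infinite, then $P_t(x)=+\infty$ and we are done. Otherwise $P_t(x)>-\infty$. This is clear for Ada-FTRL. For Ada-MD, it holds because $x\in\operatorname{dom}(r_t)=\operatorname{dom}(r_{1:t})$, so the left-hand side of (8) is finite by (4). Hence (7) is also trivial if $\Delta_{t-1}(x)=+\infty$.

In the remaining case, (F1) and (8) give

$$\begin{aligned}\mathcal B_{r_{1:t}}(x,x_t)=\mathcal B_F(x,x_t)&=\Delta_{t-1}(x)+p_t(x)-p_t(x_t)-F'(x_t;x-x_t)\\&\le\Delta_{t-1}(x)+p_t(x)-p_t(x_t)-p_t'(x_t;x-x_t).\end{aligned}$$

For Ada-MD, this is (7). For Ada-FTRL, $x_t$ minimizes $p_t$ over $\mathcal X$, so $p_t'(x_t;x-x_t)\ge0$ and the last term can be dropped. ∎

**Proof of Theorem 2.** Let $\ell_t:=\langle g_t,\cdot\rangle+q_t$. Up to a constant, the objective at time $t\ge1$ is $\ell_t+D_t$, where $D_t$ is the left-hand side of (7) for Ada-MD and the right-hand side of (7) for Ada-FTRL. In either case,

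$$\mathcal B_{r_{1:t}}(\cdot,x_t)\le D_t\le\Delta_{t-1}+P_t\qquad\text{on }\mathcal X.\tag{9}$$

Using the upper bound at $x^*$ and the lower bound at $x_{t+1}$,

$$\begin{aligned}\Delta_t(x^*)&=\ell_t(x^*)-\ell_t(x_{t+1})+D_t(x^*)-D_t(x_{t+1})\\&\le\Delta_{t-1}(x^*)+\ell_t(x^*)-\ell_t(x_{t+1})+P_t(x^*)-\mathcal B_{r_{1:t}}(x_{t+1},x_t).\end{aligned}\tag{10}$$

Since the minimum at time $t$ is finite, so are $\ell_t(x_{t+1})$ and $D_t(x_{t+1})$. Hence no summand in (10) is $-\infty$, and the recursion can be unrolled. Starting from $0\le\Delta_T(x^*)$ and ending at $\Delta_0(x^*)=q_0(x^*)-q_0(x_1)$, we get

$$0\le q_0(x^*)-q_0(x_1)+\sum_{t=1}^T\Big(\ell_t(x^*)-\ell_t(x_{t+1})+P_t(x^*)-\mathcal B_{r_{1:t}}(x_{t+1},x_t)\Big).$$

Adding the real number $R_T^+(x^*)$ to both sides gives (5). ∎

## 5. Recoveries and extensions

The two results below are not needed for Theorem 2, and are proved in Appendix A. The first recovers the relaxation of (4) in Remark 1 of Joulani et al. (2017). As in their proof, concavity on a possibly non-convex set means that the concavity inequality holds whenever all three points involved lie in the set.

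**Corollary 4 (Concave derivatives).** *Theorem 2 remains true for Ada-MD if (4) is replaced by the condition that $r'_{1:t}(x_t;\cdot-x_t)$ is real-valued and concave on $\operatorname{dom}(r_{1:t})$.*

Next, the recursion (10) holds for any $D_t$ that satisfies (9). It therefore also covers algorithms between MD and FTRL.

**Corollary 5 (Mixed updates).** *Let $p_t,q_t$ be real-valued, let $r_t=p_t+q_{t-1}$, and let $\lambda_t\in[0,1]$. Suppose that $x_t$ minimizes $p_t$ over $\mathcal X$ and that (4) holds. With $\theta_0=0$ and $\theta_t=g_t+\lambda_t\theta_{t-1}-(1-\lambda_t)v_t$, suppose that*

$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ \langle\theta_t,x\rangle+r_{1:t}(x)+q_t(x),\qquad t=0,\dots,T.$$

*Then (5) holds with $P_t(x)=\lambda_t\big(p_t(x)-p_t(x_t)\big)+(1-\lambda_t)\mathcal B_{p_t}(x,x_t)$.*

The choice $\lambda_t\equiv1$ is Ada-FTRL, and $\lambda_t\equiv0$ is Ada-MD.

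## 6. Discussion

The bounds in Theorem 2 are due to Joulani et al. (2017), and first-order optimality and telescoping are classical tools. Our contribution is to arrange them so that the work specific to each algorithm disappears.

### 6.1 Comparison to the analysis of Joulani et al. (2017)

Theirs is the only earlier proof we know at this level of generality. It occupies their Appendices E and F.

| Step | Joulani et al. (2017) | This paper |
|---|---|---|
| Invariance under affine terms | A lemma | The same fact, (F1) |
| Optimality of the iterates | One lemma for each algorithm | Lemma 3 for both |
| The rule $\mathcal B_r-\mathcal B_q=\mathcal B_{r-q}$ | A lemma with a finiteness condition | Not used |
| Summation over time | Re-indexed cumulative sums for FTRL, and a separate telescoping sum for MD | Recursion (10) for both |
| Existence of directional derivatives | Assumed and used | Not needed beyond (4) |

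Two choices account for the savings. First, we compare $F$ directly with $p_t$. The original MD proof instead derives a three-point inequality involving $\mathcal B_{r_{1:t}+q_t}$, and then splits that divergence. Splitting requires limits that exist and can be subtracted, whereas a comparison requires only (F2). Second, the gap is non-negative by definition and is never subtracted. We therefore need neither a sign for any divergence nor a cancellation of possibly infinite terms.

### 6.2 Comparison to the analyses of McMahan (2017) and Orabona (2019)

For FTRL alone, the first line of (10) is a one-step form of the be-the-leader calculation. That calculation underlies McMahan's Strong FTRL Lemma and the FTRL regret equality in Orabona's monograph. In this case, (7) is the familiar growth of a function away from its minimizer. We claim no novelty for that half taken by itself. The gain is that the same lines prove the MD half, which in the textbook treatment needs its own one-step lemma and summation.

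McMahan avoids a second regret analysis by first proving that MD is equivalent to a particular FTRL-Proximal algorithm. His construction uses convex regularizers and subgradients of the past composite terms. Our proof needs no auxiliary algorithm or equivalence theorem.

### 6.3 Comparison to the analyses of Ito and Fukuda (2016) and Juditsky et al. (2023)

These works are the closest to ours in spirit. Ito and Fukuda identify a property shared by the objectives of MD and dual averaging, analyze both through it without duality, and allow the two updates in any order. The view of these methods as a lower and an upper rule for updating an objective belongs to their line of work (see also Ito, 2016). They work in finite dimension, with convex models of the loss and multiples of one strongly convex, continuously differentiable prox-function.

Juditsky et al. place both methods in one family by allowing a choice of dual iterate. They use a fixed convex regularizer, its conjugate, and a three-point calculation for divergences defined by subgradients.

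Neither framework, as stated, covers Theorem 2. In our argument, the two-sided bound (9) takes the place of such a framework, and it holds for adaptive, non-convex and extended-valued regularizers. Corollary 5 is an analogue of their mixed algorithms.

## 7. Conclusion and future work

The forward-regret bounds for Ada-FTRL and Ada-MD follow from one inequality, evaluated at the comparator and at the next iterate. Any objective satisfying (9) obeys the same recursion. We have not examined whether choosing adaptively between the two sides of (9) can improve on both algorithms.

## References

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

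M. Ito. New results on subgradient methods for strongly convex optimization problems with a unified analysis. *Computational Optimization and Applications*, 2016. arXiv:1504.03534.

M. Ito and M. Fukuda. A family of subgradient-based methods for convex optimization problems in a unifying framework. *Optimization Methods and Software*, 2016. arXiv:1403.6526.

P. Joulani, A. György, and Cs. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In *Algorithmic Learning Theory*, PMLR 76:681–720, 2017. arXiv:1709.02726.

A. Juditsky, J. Kwon, and É. Moulines. Unifying mirror descent and dual averaging. *Mathematical Programming*, 2023. arXiv:1910.13742.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18, 2017. arXiv:1403.3465.

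A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120(1):221–259, 2009.

F. Orabona. *A Modern Introduction to Online Learning*. arXiv:1912.13213, 2019. Later versions are titled *Online Learning: A Modern Introduction Using Convex Optimization*.

## Appendix A. Proofs for Section 5

**Proof of Corollary 4.** Only Lemma 3 needs attention. Let $S=\operatorname{dom}(r_{1:t-1})$. On $S$, we now have $\Delta_{t-1}=r_{1:t-1}+q_{t-1}+a_{t-1}$ with $a_{t-1}$ real-valued and convex. As before, we may assume that $p_t(x)$ is finite, so that $x,x_t\in\operatorname{dom}(r_{1:t})\subset S$.

Let $\bar a$ be an affine function that agrees with $a_{t-1}$ at $x_t$ and $x$, and set $F:=r_{1:t}+\bar a$. On the segment from $x_t$ to $x$, we have $\bar a\ge a_{t-1}$ at the points of $S$, and $F=+\infty$ at all other points. Thus $F\ge p_t$ on the segment, and $F=\Delta_{t-1}+p_t$ at both endpoints. Also, $F'(x_t;x-x_t)$ is finite by hypothesis and (F1). The proof of Lemma 3 now applies unchanged from (8) onward. ∎

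**Proof of Corollary 5.** The gaps of this algorithm satisfy (6). Hence the proof of Lemma 3 gives (7) both with $p_t-p_t(x_t)$ and with $\mathcal B_{p_t}(\cdot,x_t)$ as its last term, and neither of these equals $-\infty$ on $\mathcal X$.

Up to constants, $\Delta_{t-1}+p_t$ equals $\langle\theta_{t-1},\cdot\rangle+r_{1:t}$, and $\mathcal B_{r_{1:t}}(\cdot,x_t)$ equals $r_{1:t}-\langle v_t,\cdot\rangle$. The objective at time $t$ is therefore a constant plus $\ell_t+D_t$, where

$$D_t=\lambda_t\big(\Delta_{t-1}+p_t-p_t(x_t)\big)+(1-\lambda_t)\,\mathcal B_{r_{1:t}}(\cdot,x_t).$$

The first version of (7) gives the lower bound in (9). The second gives the upper bound, with $P_t$ as in the corollary. Unrolling (10) then yields (5). ∎
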